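# The Optimal Scans of a Multi-Dimensional Data Array

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merhav and Weissman showed that the order defined by any half-space attains the scandictability of a stationary Gaussian field under squared-error loss. We ask which other scans do. For every Gaussian field with positive innovation power, a scan, possibly data-dependent, is shown to be asymptotically optimal if and only if its predictor at almost every site is close to the predictor of some half-space. When the reciprocal of the spectral density is integrable, this is equivalent to a combinatorial condition: the scan must be locally monotone along every lag at which the cepstrum is nonzero. The Peano–Hilbert scan turns out to be optimal only for a constant spectral density. For finite alphabets, data-independent scans attain the entropy lower bound if and only if the field is a half-space auto-regression with maximum-entropy innovations, while data-dependent scans attain it for strictly more fields. Finally, the Gaussian scandictability formula is valid on an amenable group if and only if the group is left-orderable.

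## 1 Introduction

A predictive image coder visits the pixels one at a time, predicts each from those already seen, and encodes the error. Several orders of visit are in use, among them the raster, the snake, the Z-order and the Peano–Hilbert curve. The choice among them often rests on memory access or on locality, and one would like to know when it costs nothing in prediction accuracy.

Merhav and Weissman [1] called a scheme for scanning and prediction a *scandictor*, and called the least asymptotic loss per site the *scandictability*. They proved that a field generated auto-regressively from maximum-entropy innovations is optimally scandicted in its order of generation. From this they deduced that the squared-error scandictability of a stationary Gaussian field with spectral density $f$ is
$$\sigma^2=\exp\int\log f, \tag{1}$$
and that the order defined by any half-space attains it. These results give sufficient conditions for optimality. Our purpose is to describe *all* the optimal scans.

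The conditional entropies along a scan always add up to the joint entropy, so the bounds of [1] can be attained only if the summands are nearly equal. In Section 3 we show that this is a rigid requirement. If the conditional entropies along an ordering are nearly constant, then at most sites the conditional law is close to the conditional law given some half-space. No mixing or Markov assumption is needed. The proof applies the chain rule to the scan interleaved with its own translates.

Section 4 treats Gaussian fields. Call $x$ a *turning point* along the lag $h$ if it is visited before both $x-h$ and $x+h$. Let $\{c_h\}$ be the *cepstrum*, i.e., the Fourier coefficients of $\log f$. Our main result states that, when $1/f$ is integrable,

> *a scan is asymptotically optimal if and only if its turning points have vanishing density along every lag $h\neq0$ with $c_h\ne0$.*

Thus the set of optimal scans depends on the field only through the support of its cepstrum. The snake is always optimal. The Z-order is optimal exactly when the cepstrum lives on the first and third quadrants. The Peano–Hilbert scan is optimal only when $f$ is constant.

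In Section 5 we prove a converse to the auto-regressive criterion of [1] for finite alphabets and data-independent scans. In Section 6 we show that (1) itself depends on the existence of half-spaces: it fails on every amenable group that has none.

Cohen, Merhav and Weissman [2, 3] bounded from *above* the excess loss of an arbitrary scan, and of the Peano–Hilbert scan in particular. Such bounds do not decide whether a given scan is optimal. The Peano–Hilbert scan is optimal for finite-state compression [4], whereas Memon, Neuhoff and Shende [5] found that it need not improve on the raster for isotropic Gaussian models and bounded contexts. The use of the cepstrum in half-plane factorization is classical [6, 7, 8]. So is the fact that the *mean* conditional entropy along a stationary random order does not depend on the order [9, 10]; for Gaussian fields on groups see Austin [11]. The closest result we know on *equal* conditional variances is that of Peters and Bühlmann [12], by which they identify the graph of a finite Gaussian structural equation model. A stationary field, in contrast, has such a representation for every half-space. Comparing a minimizer with its translates is a familiar device from the theory of Moser [13] and Bangert [14]. We are not aware of an earlier characterization of optimal scans.

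Section 2 fixes the notation, Sections 3–6 contain the results just described, and Section 7 lists some open questions. Two proofs are deferred to the appendix.

## 2 Setting, Notation, and Definitions

Fix $d\ge1$, and let $V_n=\{0,\dots,n-1\}^d$ and $\Lambda_r=\{-r,\dots,r\}^d$. Limits in $n$ may be taken along any infinite set of integers. Integrals are over $[0,2\pi)^d$ with normalized Lebesgue measure, and $\hat g(u)=\int g(\lambda)e^{-iu\cdot\lambda}$. We write $t^\pm=\max(\pm t,0)$. A *sum of elements* of a set has at least one term, and repetitions are allowed.

### A Pasts and Turning Points

A scandictor $(\Psi,F)$ for a finite set $B\subset\mathbb Z^d$ chooses at time $t$ an unvisited site $\Psi_t$ and a prediction $F_t$, both as functions of the values seen so far. Its loss is
$$L_{(\Psi,F)}=\frac1{|B|}\sum_{t=1}^{|B|}\rho(X_{\Psi_t}-F_t).$$
Each realization of the scan $\Psi$ is an *ordering* of $B$. Given an ordering, let $T(x)$ be the time at which $x$ is visited, with $T=\infty$ outside $B$. The *past* of $x\in B$, as seen from $x$, is
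$$P_x=\{u\in\mathbb Z^d:\ T(x+u)<T(x)\}.$$
We write $\operatorname{Av}$ for the average over $x\in B$.

**Definition 1** *Let $h\ne0$. A site $x\in B$ is a* turning point along $h$ *if neither $h$ nor $-h$ belongs to $P_x$. The fraction of the sites of $B$ that are turning points along $h$ is denoted by $\tau_h$.*

A *half-space* is a set $S\subset\mathbb Z^d$ that is closed under addition and satisfies $S\cup(-S)=\mathbb Z^d$ and $S\cap(-S)=\{0\}$. It defines a total order on $\mathbb Z^d$, with $x\le y$ iff $y-x\in S$. In this order the past of every site is $S^c=\mathbb Z^d\setminus S$. The half-spaces form a compact subset of $\{0,1\}^{\mathbb Z^d}$.

**Fact 1** *Let $G\subset\mathbb Z^d$ be finite, and suppose that no sum of its elements is $0$. Then some $\xi\in\mathbb R^d$ has $\xi\cdot u>0$ for all $u\in G$, and $G$ is contained in a half-space.*

Indeed, a convex combination of $G$ equal to $0$ could be taken with rational weights, and would give a vanishing sum. So $\xi$ exists by separation. Perturb it to have rationally independent coordinates, and take $S=\{u:\xi\cdot u\ge0\}$.

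### B Conditional Entropy Along an Ordering

We consider stationary fields $X$ of two kinds.

**(F)** $X$ takes values in a finite alphabet.

**(G)** $X$ is real, centered and Gaussian, with covariance $R(\cdot)$. The absolutely continuous part of its spectral measure has density $f$, and the number $\sigma^2$ in (1) is positive. Entropy then means differential entropy.

Below, $J$ and $J'$ denote subsets of $\mathbb Z^d\setminus\{0\}$. In case (G), let $\hat X_0(J)$ be the best linear predictor of $X_0$ from $X(J)$, and let $v(J)=E|X_0-\hat X_0(J)|^2$. This is positive for finite $J$. The Helson–Lowdenslager theorem ([6]; see also [15, Chapter 8]) states that $v(S^c)=\sigma^2$ for every half-space $S$.

Let $\bar H=\lim n^{-d}H(X(V_n))$ be the entropy rate, and put
$$\eta(J)=H(X_0\mid X(J))-\bar H,\qquad \delta(B)=\frac{H(X(B))}{|B|}-\bar H .$$
We compare conditioning sets through the pseudo-metric
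$$\Delta(J,J')=\begin{cases}E\,\big\|\Pr(X_0\in\cdot\mid X(J))-\Pr(X_0\in\cdot\mid X(J'))\big\|_1&\text{in case (F)},\\[2pt] \big(E|\hat X_0(J)-\hat X_0(J')|^2/R(0)\big)^{1/2}&\text{in case (G)}.\end{cases}$$
Finally, $\Delta(J)=\inf_S\Delta(J,S^c)$, the infimum being over all half-spaces. The following standard properties are verified in Appendix A.

**Fact 2** *In both cases $\eta$ is non-increasing under inclusion, and:*

*(a) $\eta(S^c)=0$ for every half-space, and $\varepsilon_r\stackrel{\rm def}=\max_S\eta(\Lambda_r\setminus S)$ decreases to $0$. In case (G), $v(J)=\sigma^2e^{2\eta(J)}$.*

*(b) Every ordering of a finite set $B$ has $\operatorname{Av}\eta(P_x)=\delta(B)\ge0$. Also, $\delta(V_n)\to0$.*

*(c) If $J$ is finite and $J\subseteq J'$, then $\Delta(J,J')^2\le2[\eta(J)-\eta(J')]$.*

*(d) If half-spaces $S_m$ converge to $S$, then $\Delta(S_m^c,S^c)\to0$.*

## 3 Orderings with Constant Conditional Entropy

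Along a half-space order, every site has conditional entropy $\bar H$. The next theorem says that an ordering which nearly shares this property also nearly shares the conditional laws. The half-space may vary from site to site.

**Theorem 1** *For every $r$ there is a constant $\kappa=\kappa(r,d)$ such that, in cases (F) and (G), every ordering of every finite set satisfies*
$$\operatorname{Av}\Delta(P_x)\le3\sqrt{2\big(\varepsilon_r+\kappa\operatorname{Av}\eta(P_x)^+\big)}. \tag{2}$$
*In particular, if $\operatorname{Av}\eta(P_x)^+\to0$ along a sequence of orderings, then $\operatorname{Av}\Delta(P_x)\to0$.*

The idea is to let several copies of the scanner move together at fixed displacements, sharing their observations. Each copy knows at least as much as it would alone. By Fact 2(b), however, the conditional entropies of the combined scan still average to at least $\bar H$. If those of the original scan already equal $\bar H$, the extra observations must therefore be useless. A combinatorial argument then shows that the enlarged past contains a large piece of a half-space.

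For $P\subseteq\mathbb Z^d\setminus\{0\}$ and a finite set $K\ni0$, define
$$P^K=\{u-w:\ u\in P\cup\{0\},\ w\in K\}\setminus\{0\}\ \supseteq P .$$

**Lemma 2** *For every ordering of a finite set $B$ and every finite $K\ni0$,*
$$\sum_{x\in B:\ K\cap P_x=\emptyset}\big[\eta(P_x)-\eta(P_x^K)\big]\le|K|\sum_{x\in B}\eta(P_x)^+ . \tag{3}$$

*Proof:* Let the ordering be $x_1,x_2,\dots$, and write $K=\{w_1,\dots,w_k\}$ with $w_k=0$. Form the list
$$x_1-w_1,\ \dots,\ x_1-w_k,\ \ x_2-w_1,\ \dots,\ x_2-w_k,\ \ \dots$$
and delete each entry that repeats an earlier one. This gives an ordering of $B-K$.

Suppose that $x_t-w_j$ survives, with $j<k$. It is preceded by all the sites $x_s-w_j$ with $s<t$. Its past in the new ordering therefore contains $P_{x_t}$, and the value of $\eta$ on that past is at most $\eta(P_{x_t})^+$.

The entry $x_t-w_k=x_t$ survives exactly when $x_t+w\neq x_s$ for all $w\in K$ and $s<t$, that is, when $K\cap P_{x_t}=\emptyset$. Its new past is then $P_{x_t}^K$. Fact 2(b), applied to the new ordering, gives
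$$0\le(k-1)\sum_{x\in B}\eta(P_x)^++\sum_{x:\ K\cap P_x=\emptyset}\eta(P_x^K).$$
Since $\sum_{x:\,K\cap P_x=\emptyset}\eta(P_x)\le\sum_{x\in B}\eta(P_x)^+$, inequality (3) follows. □

We shall let $K$ depend on the site. Fix $\ell$, and put $K_x=\Lambda_\ell\setminus P_x$ and $J_x=P_x^{K_x}$. The terms on the left of (3) are nonnegative, so summing (3) over all $K$ with $0\in K\subseteq\Lambda_\ell$ gives
$$\operatorname{Av}\big[\eta(P_x)-\eta(J_x)\big]\le|\Lambda_\ell|\,2^{|\Lambda_\ell|}\operatorname{Av}\eta(P_x)^+ . \tag{4}$$

**Lemma 3** *For every $r$ there is an $\ell$ with the following property. If $P\subseteq\mathbb Z^d\setminus\{0\}$ and $K=\Lambda_\ell\setminus P$, then $P^K\supseteq\Lambda_r\setminus S$ for some half-space $S$.*

*Proof:* The cube $\Lambda_r$ has finitely many subsets. Hence there is a $k$ such that each subset having a vanishing sum has one with at most $k$ terms. Take $\ell=kr$, and let $G=\Lambda_r\setminus(P^K\cup\{0\})$.

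If $u\in G$ and $w\in K$, then $u+w\notin P\cup\{0\}$, by the definition of $P^K$. Starting from $w=0$ and adding one term at a time, we find that every sum of at most $k$ elements of $G$ lies in $K\setminus\{0\}$. Thus $G$ has no vanishing sum. By Fact 1 it lies in a half-space $S$, and then $\Lambda_r\setminus S\subseteq P^K$. □

*Proof of Theorem 1:* Take $\ell$ from Lemma 3, and let $\kappa$ be the constant in (4). For each $x$ there is a half-space $S$ with $\Lambda_r\setminus S\subseteq J_x$. Apply Fact 2(c) to the three inclusions
$$P_x\subseteq J_x\supseteq\Lambda_r\setminus S\subseteq S^c .$$
This gives
$$\Delta(P_x)\le\sqrt{2[\eta(P_x)-\eta(J_x)]}+\sqrt{2[\varepsilon_r-\eta(J_x)]}+\sqrt{2\varepsilon_r}.$$
By Fact 2(b), $-\operatorname{Av}\eta(J_x)\le\operatorname{Av}[\eta(P_x)-\eta(J_x)]$. Averaging over $x$, and using (4) and the concavity of the square root, we obtain (2). □

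## 4 Optimal Scans of the Stationary Gaussian Field on $\mathbb Z^d$

In this section we assume case (G) and $\rho(z)=z^2$. Scans may depend on the data, so $P_x$ and $\tau_h$ are random.

The event $\{\Psi_1=x_1,\dots,\Psi_t=x_t\}$ is determined by $X_{x_1},\dots,X_{x_{t-1}}$, and the conditional variance of $X_{x_t}$ given these variables does not depend on their values. Consequently
$$\min_F EL_{(\Psi,F)}=E\operatorname{Av}v(P_x). \tag{5}$$

**Definition 2** *A sequence of scans of $V_n$ is* optimal *if $E\operatorname{Av}v(P_x)\to\sigma^2$.*

### A The Characterization

**Theorem 4** *For a sequence of scans of $V_n$, the following are equivalent:*

*(a) The sequence is optimal.*

*(b) $E\operatorname{Av}\eta(P_x)^+\to0$.*

*(c) $E\operatorname{Av}\Delta(P_x)\to0$.*

*Proof:* We have $e^{2t}\ge1+2t+2(t^+)^2$ and $\operatorname{Av}\eta(P_x)\ge0$. Hence
$$E\operatorname{Av}v(P_x)-\sigma^2\ge2\sigma^2\big(E\operatorname{Av}\eta(P_x)^+\big)^2,$$
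so (a) implies (b). Taking expectations in (2), and letting first $n$ and then $r$ tend to infinity, shows that (b) implies (c). Finally, the triangle inequality gives $|\sqrt{v(J)}-\sigma|\le\sqrt{R(0)}\,\Delta(J)$. Thus $|v(J)-\sigma^2|\le2R(0)\Delta(J)$, and (c) implies (a). □

An optimal scan must therefore use half-space predictors. It need not resemble a half-space order, because such a predictor may be unaffected by many of the sites. The cepstrum determines how much freedom remains. Let
$$c_h=\int e^{-ih\cdot\lambda}\log f(\lambda),\qquad C=\{h\ne0:\ c_h\ne0\}.$$
The $c_h$ are real, $c_{-h}=c_h$, and $e^{c_0}=\sigma^2$. The following is our main result.

**Theorem 5** *Consider a sequence of scans of $V_n$.*

*(a) If $E\tau_h\to0$ for every $h\in C$, then the sequence is optimal.*

*(b) If $\int1/f<\infty$ and the sequence is optimal, then $E\tau_h\to0$ for every $h\in C$.*

The hypothesis on $1/f$ says that a site cannot be interpolated without error from all the others. It holds, for example, whenever the field has an independent additive white-noise component. Before the proof we give some consequences. The first is that a single familiar field tests for universal optimality.

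**Corollary 6** *Fix $0<\beta<1/(2d)$. For a sequence of scans of $V_n$, the following are equivalent:*

*(a) It is optimal for the nearest-neighbor Gauss–Markov field, $f(\lambda)=(1-2\beta\sum_j\cos\lambda_j)^{-1}$.*

*(b) $E\tau_h\to0$ for every $h\ne0$.*

*(c) For every $r$, the expected fraction of sites $x$ such that $P_x\cap\Lambda_r=\Lambda_r\setminus S$ for some half-space $S$ tends to $1$.*

*(d) It is optimal for every field of type (G).*

Here are three standard scans for $d=2$.

*The snake.* The rows are scanned in turn, in alternating directions. For each $h$, all turning points lie near the boundary. The snake is therefore always optimal.

*The Z-order* ($n=2^k$). Each dyadic square is scanned quadrant by quadrant, in the order lower left, lower right, upper left, upper right. The visiting time increases in each coordinate, so $\tau_h\to0$ when $h_1h_2\ge0$. When $h_1h_2<0$, fix a dyadic size that is large compared with $h$. In every square of that size, the upper right corner of the lower left quadrant is a turning point, so $\liminf\tau_h>0$. Thus, if $\int1/f<\infty$, the Z-order is optimal exactly when $c_h=0$ for all $h$ with $h_1h_2<0$. This includes the separable spectra $f_1(\lambda_1)f_2(\lambda_2)$ and excludes the field of Corollary 6.

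*The Peano–Hilbert scan* ($n=2^k$). The quadrants are taken in the order lower left, upper left, upper right, lower right, each by a copy of the next smaller scan. The first copy is reflected in the main diagonal and the last in the other diagonal. For this scan no assumption on $1/f$ is needed.

**Corollary 7** *The Peano–Hilbert scan is optimal for a field of type (G) if and only if $f$ is constant almost everywhere.*

### B Sufficiency

We first show that monotonicity along individual lags forces these lags to fit together.

**Lemma 8** *Let $M=-M$ be a finite subset of $\mathbb Z^d\setminus\{0\}$, and let $r\ge1$. Put $G_x=M\setminus P_x$, and call $x$* good *if*

*(i) for each $h\in M$, exactly one of $h,-h$ lies in $G_x$, and*

*(ii) no sum of elements of $G_x$ lies in $(P_x\cap\Lambda_r)\cup\{0\}$.*

*There is a constant $\kappa'=\kappa'(M,r)$ such that, in any ordering of any finite set $B$, the fraction of sites that are not good is at most $\kappa'\sum_{h\in M}\tau_h$.*

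*Proof:* Let $m_h(x)=|\{h,-h\}\setminus P_x|$, so that the turning points are the sites with $m_h=2$. Each pair $\{y,y+h\}$ with $y\in B$ is counted by $m_h$ at its earlier member. Hence $\operatorname{Av}m_h\ge1$, and the fraction of sites with $m_h=0$ is at most $\tau_h$. This handles (i).

There are finitely many possibilities for $G_x$ and for the target in $\Lambda_r$. So every failure of (ii) is witnessed by a member of a fixed finite list of tuples $(h_1,\dots,h_k)$ from $M$. Fix such a tuple, and call $y\in B$ *bad* if
$$h_1,\dots,h_k\notin P_y\qquad\text{and}\qquad h_1+\dots+h_k\in P_y\cup\{0\}.$$
For $y\in\mathbb Z^d$ and $I\subseteq\{1,\dots,k\}$, put $y_I=y+\sum_{i\in I}h_i$. Call $(y,I)$ a *source* if $y_I\in B$ and $T(y_I)<T(y_{I'})$ for every $I'$ that differs from $I$ in one element.

For $x\in B$, the number of sources with $y_I=x$ is $\prod_im_{h_i}(x)$. This is at most $2^k$, and it is at most $1$ unless $x$ is a turning point along some $h_i$. So there are at most $|B|(1+2^k\sum_i\tau_{h_i})$ sources.

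On the other hand, every $y\in B$ has a source, namely any $I$ minimizing $T(y_I)$. A bad $y$ has at least two. Indeed, $(y,\emptyset)$ is a source, and some nonempty $I$ is a minimizer because $T(y_{\{1,\dots,k\}})\le T(y)$. The fraction of bad sites is therefore at most $2^k\sum_i\tau_{h_i}$. □

Let $\mathcal K_N$ be the product Fejér kernel with frequencies in $\Lambda_N$, and write
$$\varphi_N=\mathcal K_N*\log f=c_0+\sum_{h\in C\cap\Lambda_N}c_h^Ne^{ih\cdot\lambda}.$$
Then $c_h^N\to c_h$, and Jensen's inequality gives
$$e^{\varphi_N}\le\mathcal K_N*f,\qquad e^{-\varphi_N}\le\mathcal K_N*(1/f). \tag{6}$$

*Proof of Theorem 5(a):* Fix $r$ and $\epsilon>0$. The form $\int|p|^2f$ is positive definite on the trigonometric polynomials $p$ with frequencies in $\Lambda_r$, and $\mathcal K_N*f\to f$ in $L^1$. By (6) we may therefore fix $N$ so that
$$\int|p|^2e^{\varphi_N}\le e^{2\epsilon}\int|p|^2f$$
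for all such $p$. Apply Lemma 8 with $M=C\cap\Lambda_N$. The expected fraction of good sites tends to $1$.

Let $x$ be good, and put
$$g=\sigma\exp\Big(\sum_{h\in G_x}c_h^Ne^{ih\cdot\lambda}\Big).$$
By (i), $|g|^2=e^{\varphi_N}$. Expanding the exponential and using (ii), we see that $\hat g(0)=\sigma$ and that $\hat g$ vanishes on $P_x\cap\Lambda_r$. Hence any $p=1-\sum_{u\in P_x\cap\Lambda_r}\alpha_ue^{iu\cdot\lambda}$ satisfies
$$\sigma^2=\Big|\int p\bar g\Big|^2\le\int|p|^2e^{\varphi_N}\le e^{2\epsilon}\,E\Big|X_0-\sum_u\alpha_uX_u\Big|^2 .$$
Thus $\eta(P_x\cap\Lambda_r)\ge-\epsilon$ at good sites. At every site this quantity is at least the finite number $\eta(\Lambda_r\setminus\{0\})$. It follows that
$$\limsup_nE\operatorname{Av}\eta(P_x\cap\Lambda_r)^-\le\epsilon. \tag{7}$$

Now partition $V_n$ into translates of $V_r$ and $O(n^{d-1})$ leftover sites. The past of $x$ within its own tile is contained in $P_x\cap\Lambda_r$. Applying Fact 2(b) to each tile, we get, uniformly in the ordering,
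$$\operatorname{Av}\eta(P_x\cap\Lambda_r)\le\delta(V_r)+O(1/n). \tag{8}$$
Since $\eta(P_x)\le\eta(P_x\cap\Lambda_r)$, adding (7) and (8) gives
$$\limsup_nE\operatorname{Av}\eta(P_x)^+\le\delta(V_r)+\epsilon .$$
Let $\epsilon\to0$ and $r\to\infty$, and apply Theorem 4. □

### C Necessity

The next lemma links the cepstrum to the moving-average and auto-regressive coefficients of a half-space. The factorization is that of [6], and (9) comes from the usual derivative relation between a cepstrum and its spectral factor. A proof is given in Appendix B.

**Lemma 9** *Suppose that $\int1/f<\infty$, and let $S$ be a half-space. There are $a,b\in L^2$, with real Fourier coefficients supported in $S$, such that $\hat a(0)=\hat b(0)=1$, $ab=1$, $f=\sigma^2|b|^2$, and*
$$|c_h|\le\sum_{y\ne0}|\hat b(y)|\,|\hat a(h-y)|\qquad\text{for all }h\in S\setminus\{0\}. \tag{9}$$

*Proof of Theorem 5(b):* We use only the fact that the random orderings satisfy Theorem 4(b). Removing the singular part of the spectral measure leaves $\sigma^2$ unchanged and cannot increase $\eta$. So we may assume that the spectral measure is $f\,d\lambda$, and identify $X_u$ with $e^{iu\cdot\lambda}\in L^2(f)$.

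Suppose that $h\in C$ and $\limsup E\tau_h>0$. Let $K=\{-h,0,h\}$. The sites with $K\cap P_x=\emptyset$ are the turning points along $h$. By Lemma 2 and Theorem 4(c), we can select pasts $Q_1,Q_2,\dots$ of turning points such that
$$\eta(Q_m)-\eta(Q_m^K)\to0,\qquad\Delta(Q_m)\to0 .$$
Pass to a subsequence, using the compactness of the set of half-spaces and Fact 2(c),(d). We obtain a half-space $S$ with
$$\Delta(Q_m,S^c)\to0,\qquad\Delta(Q_m^K,S^c)\to0 .$$
In other words, the errors $X_0-\hat X_0(Q_m)$ and $X_0-\hat X_0(Q_m^K)$ both converge in $L^2(f)$ to $W=X_0-\hat X_0(S^c)$. Replacing $h$ by $-h$ if necessary, assume that $h\in S$.

Take $a,b$ from Lemma 9. In $L^2(f)$ we have $\|\bar a\|^2=\sigma^2$ and
$$\langle\bar a,X_u\rangle=\sigma^2\hat b(u). \tag{10}$$
So $\bar a$ is orthogonal to $X(S^c)$, and $\langle\bar a,W\rangle=\langle\bar a,X_0\rangle=\sigma^2=\|W\|^2$. Hence $W=\bar a$.

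By (9) there is a $y\ne0$ with $\hat b(y)\ne0$ and $\hat a(h-y)\ne0$. By (10), $W$ is not orthogonal to $X_y$. Therefore $y\notin Q_m^K$ for large $m$. Since $-h\in K$, this implies
$$y-h\notin Q_m\cup\{0\}.$$
The trigonometric polynomial $X_0-\hat X_0(Q_m)$ thus has coefficient $0$ at the frequency $y-h$. Fourier coefficients are continuous functionals on $L^2(f)$, because $(\int|p|)^2\le\int|p|^2f\cdot\int1/f$. So the coefficient of $W=\bar a$ at $y-h$ is $0$ as well. But that coefficient is $\hat a(h-y)\ne0$, a contradiction. □

*Proof of Corollary 6:* Expanding the logarithm gives $c_h=\sum_{k\ge1}\beta^kN_k(h)/k$, where $N_k(h)$ is the number of $k$-step nearest-neighbor walks from $0$ to $h$. Hence $C=\mathbb Z^d\setminus\{0\}$, and Theorem 5 gives (a)⇒(b)⇒(d). The implications (d)⇒(a) and (c)⇒(b) are immediate.

For (b)⇒(c), use Lemma 8 with $M=\Lambda_r\setminus\{0\}$. At a good site, (ii) and Fact 1 place $G_x$ in a half-space $S$. By (i), $G_x=M\cap S$, which means that $P_x\cap\Lambda_r=\Lambda_r\setminus S$. □

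*Proof of Corollary 7:* If $f$ is constant, then $C=\emptyset$ and Theorem 5(a) applies. Conversely, suppose that the scan is optimal. As above, we may discard the singular part of the spectrum.

Fix $r$ and a power of two $L>r$. The scan of $V_{8L}$ covers its $64$ cells of side $L$ one after another, beginning with the cells
$$(0,0),(0,1),(1,1),(1,0),(2,0),(3,0),(3,1),(2,1),(2,2),(3,2),(3,3),(2,3),(1,3),(1,2).$$
Let $x$ be the first site visited in cell $(1,2)$. Just before that visit, the cell $(1,2)$ is untouched and has completed cells below it, above it and to its right. The cell $(4,0)$ is untouched and has a completed cell to its left. So for every $u\in\Lambda_r\setminus\{0\}$ there is a site $y$ in an untouched cell such that $y+u$ is in a completed one. With $\ell=8L$, this says that $J_x\supseteq\Lambda_r\setminus\{0\}$.

Every dyadic square of side $8L$ is scanned by a congruent copy of this scan. Sites with $J_x\supseteq\Lambda_r\setminus\{0\}$ therefore have density at least $(8L)^{-2}$. By Fact 2(b), $\operatorname{Av}\eta(P_x)^-\le\operatorname{Av}\eta(P_x)^+$, so (4) and Theorem 4 give $\operatorname{Av}\eta(J_x)^-\to0$. Hence $\eta(\Lambda_r\setminus\{0\})\ge0$. Letting $r\to\infty$, we find that $v_*=v(\mathbb Z^2\setminus\{0\})\ge\sigma^2$.

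We finish with Kolmogorov's interpolation argument. The error $w\in L^2(f)$ attaining $v_*$ is orthogonal to every $X_u$ with $u\neq0$, so $wf=v_*$ a.e. Thus $v_*=\int|w|^2f=v_*^2\int1/f$. The harmonic mean of $f$ is then $v_*$, which is at least its geometric mean. This forces $f$ to be constant. □

## 5 The Case $|A|<\infty$

As in [1, Section 5], let the alphabet be a finite group $(A,+)$, and let $\rho:A\to[0,\infty)$ vanish only at $0$. Let $X$ be any stationary field with $0<\bar H<\log|A|$. Choose $s>0$ so that the maximum-entropy distribution $q(a)\propto e^{-s\rho(a)}$ has entropy $\bar H$, and put $d_*=E_q\rho$. In the notation of [1], $d_*=\gamma_\rho^{-1}(\bar H)$.

Every distribution $p$ on $A$ satisfies $s(E_p\rho-d_*)=H(p)-\bar H+D(p\|q)$. Given a scandictor, let $p_t$ be the conditional distribution of its $t$-th error given the earlier observations. The chain rule gives $\sum_tEH(p_t)=H(X(B))$, and so
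$$s\big(EL_{(\Psi,F)}-d_*\big)=\delta(B)+\frac1{|B|}\sum_tED(p_t\|q). \tag{11}$$
In particular $EL_{(\Psi,F)}\ge d_*$, which is the entropy bound of [1, 3].

It is shown in [1, Section 5.A] that the bound is attained if, for some half-space $S$ and some measurable map $g$,
$$\Pr(X_0=a\mid X(S^c))=q\big(a-g(X(S^c))\big)\quad\text{a.s., for all }a\in A. \tag{12}$$
For data-independent scans there are no other cases.

**Theorem 10** *There exist scandictors of $V_n$ with data-independent scans and with $EL_{(\Psi,F)}\to d_*$ if and only if (12) holds for some $S$ and $g$.*

*Proof:* Let $\theta(J)$ be the expected $\ell_1$ distance from $\Pr(X_0\in\cdot\mid X(J))$ to the finite set $\{q(\cdot-c):c\in A\}$. Then (12) holds for some $g$ exactly when $\theta(S^c)=0$. Also,
$$|\theta(J)-\theta(J')|\le\Delta(J,J'). \tag{13}$$

Suppose that $\theta(S^c)=0$, and scan in the order of $S$. For each $r$, all but $o(n^d)$ sites have $\Lambda_r\setminus S\subseteq P_x\subseteq S^c$. By Fact 2 and (13), $\operatorname{Av}\theta(P_x)\to0$. Predicting the $c$ of the nearest translate then gives an expected loss tending to $d_*$.

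Conversely, suppose that data-independent scans attain $d_*$. By (11) and Pinsker's inequality, $\operatorname{Av}\theta(P_x)\to0$. Every translate of $q$ has entropy $\bar H$, and entropy is bounded and uniformly continuous on the simplex. Hence $\operatorname{Av}|\eta(P_x)|\to0$, and Theorem 1 gives $\operatorname{Av}\Delta(P_x)\to0$. By (13),
$$\inf_S\theta(S^c)\le\operatorname{Av}\big[\theta(P_x)+\Delta(P_x)\big]\to0 .$$
The infimum is attained, by compactness and Fact 2(d). □

The restriction on the scans cannot be removed. In fact, Theorem 10 lets us rule out all fixed orders at once in an example where a data-dependent scan attains the bound.

**Corollary 11** *For every $d\ge1$ and $0<p<1/2$, there is a stationary binary field whose scandictability under Hamming loss is $p$, while every sequence of scandictors with data-independent scans has $\liminf EL_{(\Psi,F)}>p$.*

*Proof:* From independent Bernoulli($p$) bits $W_1,W_2,W_3$, form the triple
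$$(Y_1,Y_2,Y_3)=\begin{cases}(0,\ W_2,\ W_2\oplus W_3)&\text{if }W_1=0,\\(1,\ W_2\oplus W_3,\ W_2)&\text{if }W_1=1.\end{cases}$$
Cut all rows parallel to the first axis into triples, using one uniformly random phase modulo $3$. Fill the triples with independent copies of $(Y_1,Y_2,Y_3)$. The field is stationary and $\bar H=H(W_1)$, so $q$ is Bernoulli($p$) and $d_*=p$.

Let $p'=2p(1-p)\in(p,1/2)$. We have $EY_1=p$, while $EY_2$ and $EY_3$ lie in $(p,p')$. The phase is therefore determined a.s. by any half-row. It can also be estimated, with vanishing error probability, from $\lfloor\sqrt n\rfloor$ consecutive sites. Having done so, a scandictor reads $Y_1$ in each triple, then the site holding $W_2$, and then the remaining site. It predicts $0$, $0$ and $W_2$, respectively. Its expected loss tends to $p$.

For any half-space $S$, the set $S^c$ contains exactly one of the two half-rows next to the origin. So $X(S^c)$ determines the phase, and given the phase only the triple containing the origin matters. If $S^c$ contains the left half-row, then $\Pr(X_0=1\mid X(S^c))=p'$ whenever $X_0$ is the middle of a triple with $Y_1=1$. If it contains the right half-row, this conditional probability is $EY_3$ whenever $X_0$ ends a triple. Neither value is $p$ or $1-p$, so (12) fails. Apply Theorem 10 along an arbitrary subsequence. □

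## 6 Arrays Indexed by a Group

The results above suggest that (1) should fail when the index set has no half-spaces. We now confirm this.

Let $\Gamma$ be a countable amenable group with identity $e$. Let $B_n$ be finite sets with $|B_n\triangle B_ng|=o(|B_n|)$ for all $g\in\Gamma$. A centered Gaussian field on $\Gamma$ is stationary if $EX_gX_{g'}=R(g^{-1}g')$. By Austin's Szegő theorem [11, Theorem A], the limit
$$\sigma^2=\lim_n\big(\det[R(g^{-1}g')]_{g,g'\in B_n}\big)^{1/|B_n|}$$
exists and equals the Fuglede–Kadison determinant of the absolutely continuous part of $R$. For $\Gamma=\mathbb Z^d$ this is (1).

Put $P_x=\{u:T(xu)<T(x)\}$. By the argument for (5), the least expected squared-error loss on $B_n$ is $U_n=\min\operatorname{Av}v(P_x)$, the minimum being over orderings. For every ordering, $\prod_xv(P_x)$ is the determinant above. Hence $\liminf U_n\ge\sigma^2$.

A *half-space* of $\Gamma$ is a set $S$, closed under multiplication, with $S\cup S^{-1}=\Gamma$ and $S\cap S^{-1}=\{e\}$. Groups that have one are called *left-orderable*.

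**Theorem 12** *If $\Gamma$ is left-orderable, then $U_n\to\sigma^2$ for every stationary Gaussian field. Otherwise, there is a stationary Gaussian field with finitely supported covariance for which $\liminf U_n>\sigma^2>0$.*

For example, the Hantzsche–Wendt crystallographic group is torsion-free and contains $\mathbb Z^3$ with index four, but it is not left-orderable [16]. The formula of [1] therefore fails on it. The combinatorial part of the proof below is a counting counterpart of a theorem of Linnell and Witte Morris [17], by which an amenable group with a locally invariant order is left-orderable.

*Proof:* Suppose that $S$ is a half-space, and order $B_n$ by $x\le y$ iff $x^{-1}y\in S$. Then $P_x\subseteq S^c$. Any given finite subset of $S^c$ is contained in $P_x$ for all but $o(|B_n|)$ sites. So the arithmetic and geometric means of $v(P_x)$ both tend to $v(S^c)$, and $U_n\to\sigma^2$.

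Now suppose that there is no half-space. For a symmetric set $M\subseteq\Gamma\setminus\{e\}$, consider two conditions on a set $P$:

1. For each $h\in M$, $h\in P$ if and only if $h^{-1}\notin P$.
2. There are no $a,b,c\in P\cap M$ with $abc=e$.

If $P$ satisfied both for $M=\Gamma\setminus\{e\}$, then $P\cup\{e\}$ would be a half-space. By compactness, there is a finite symmetric $M$ for which no $P$ satisfies both.

Write $M$ as a disjoint union of sets $M_i=\{h_i,h_i^{-1}\}$, $1\le i\le k$. Let $R(e)=1$, let $R=2^i\epsilon$ on $M_i$, and let $R=0$ elsewhere. All the resulting covariance matrices are $I+O(\epsilon)$ in operator norm, so $R$ is positive definite and $\sigma^2>0$ for small $\epsilon$. The Schur complement formula gives, uniformly in $P$,
$$v(P)=1-\epsilon^2\sum_{i=1}^k4^i\,|P\cap M_i|+O(\epsilon^3).$$
Distinct vectors $(|P\cap M_i|)_i\in\{0,1,2\}^k$ give sums that differ by at least $4$. Fix $\epsilon$ so small that the error term is less than $\epsilon^2$ in absolute value. Then at most one such vector is compatible with $|v(P)-\sigma^2|<\epsilon^2$.

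Assume that $U_n\to\sigma^2$ along a subsequence, and take minimizing orderings. Then $\operatorname{Av}v(P_x)\to\sigma^2$ and $\operatorname{Av}\log v(P_x)\to\log\sigma^2$. By the strict concavity of the logarithm, $|v(P_x)-\sigma^2|<\epsilon^2$ at all but $o(|B_n|)$ sites. At these sites the vector $(|P_x\cap M_i|)_i$ is one and the same.

It follows that, for each $h\in M$, the integer $1\{h\in P_x\}+1\{h^{-1}\in P_x\}$ takes a single value at these sites. Its average tends to $1$, because each pair $y,yh$ in $B_n$ has exactly one later member. So that value is $1$, and $P_x$ satisfies condition 1 at all but $o(|B_n|)$ sites.

Next fix $a,b,c\in M$ with $abc=e$, and let
$$N(x)=1\{a,c^{-1}\in P_x\}+1\{b,a^{-1}\in P_x\}+1\{c,b^{-1}\in P_x\}.$$
The three terms indicate that $x$ is the last visited vertex of a triangle $(y,ya,yab)$ in $B_n$, in the first, second or third position. Each triangle has exactly one last vertex, so $\operatorname{Av}N(x)\to1$.

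Under condition 1 the three events are mutually exclusive, and none of them occurs if $a,b,c\in P_x$. Hence $a,b,c\in P_x$ at only $o(|B_n|)$ sites. There are finitely many triples, so for large $n$ some $P_x$ satisfies both conditions. This contradicts the choice of $M$. □

## 7 Future Directions

1. We do not know whether the integrability of $1/f$ can be dropped from Theorem 5(b). Our proof needs the auto-regressive coefficients to exist. Theorem 4, Theorem 5(a) and Corollary 7 do not use this assumption.

2. Theorem 5 says when the excess loss vanishes. It would be useful to have matching upper and lower bounds on its size in terms of $\{c_h\}$ and $\{\tau_h\}$.

3. By Corollary 11, the finite-alphabet fields that attain the entropy bound form a class strictly larger than (12). An intrinsic description of this class is missing.

4. On a torsion-free amenable group that is not left-orderable, is the ratio of the scandictability to $\sigma^2$ bounded over all Gaussian fields with $\sigma^2>0$?

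## Appendix

### A Proof of Fact 2

Conditioning reduces entropy, and $H(X_0\mid X(\Lambda_r\setminus S))$ decreases to $H(X_0\mid X(S^c))$ by martingale convergence. In case (G) the limit is $\frac12\log(2\pi e\sigma^2)$, by the Helson–Lowdenslager theorem.

Order a finite set $B$ by $S$. Then $P_x=S^c\cap(B-x)$, so the chain rule gives $H(X(B))\ge|B|\,H(X_0\mid X(S^c))$. For $B=V_n$ and fixed $r$, all but $o(n^d)$ of the pasts contain $\Lambda_r\setminus S$. Hence $\bar H$ exists and equals $H(X_0\mid X(S^c))$. This proves $\eta(S^c)=0$ and the formula for $v(J)$. With the chain rule for an arbitrary ordering, it also proves (b).

The functions $S\mapsto\eta(\Lambda_r\setminus S)$ are locally constant on a compact space and decrease to $0$. Dini's theorem gives $\varepsilon_r\to0$, which completes (a).

In case (F), $\eta(J)-\eta(J')$ is the expected divergence between the two conditional laws, so (c) follows from the inequalities of Pinsker and Jensen. In case (G),
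$$R(0)\,\Delta(J,J')^2=v(J)-v(J')=v(J)\big(1-e^{-2[\eta(J)-\eta(J')]}\big)\le2R(0)\,[\eta(J)-\eta(J')].$$

Finally, if $S$ and $S'$ agree on $\Lambda_r$, two applications of (c) give $\Delta(S^c,S'^c)\le2\sqrt{2\varepsilon_r}$. This proves (d). □

### B Proof of Lemma 9

Since $f$ and $1/f$ are integrable, $\log f\in L^2$. The polynomials
$$\gamma_N=\sum_{u\in S\setminus\{0\}}c_u^Ne^{iu\cdot\lambda},$$
where $c_u^N=0$ off $C\cap\Lambda_N$, therefore converge in $L^2$ to a function $\gamma$ with $c_0+\gamma+\bar\gamma=\log f$. Put
$$b=e^\gamma,\qquad a=e^{-\gamma},\qquad b_N=e^{\gamma_N},\qquad a_N=e^{-\gamma_N}.$$
Then $ab=1$ and $f=\sigma^2|b|^2$. The set $S\setminus\{0\}$ is closed under addition, so $a_N$ and $b_N$ have real coefficients supported in $S$ and constant term $1$.

By (6), $\sigma^2|b_N|^2\le\mathcal K_N*f$ and $\sigma^{-2}|a_N|^2\le\mathcal K_N*(1/f)$. The right-hand sides converge in $L^1$, so the left-hand sides are uniformly integrable. Since $b_N\to b$ and $a_N\to a$ in measure, both converge in $L^2$. This proves everything except (9).

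Let $h\in S\setminus\{0\}$, and take $N$ with $h\in\Lambda_N$. By Fact 1 there is a $\xi$ with $\xi\cdot u>0$ on $(S\setminus\{0\})\cap\Lambda_N$. Scale it so that $\xi\cdot h=1$. Differentiation in the direction $\xi$ gives $\partial_\xi\gamma_N=a_N\,\partial_\xi b_N$. Comparing the coefficients at $h$,
$$c_h^N=\sum_y(\xi\cdot y)\,\hat b_N(y)\,\hat a_N(h-y).$$
Both $\hat a_N$ and $\hat b_N$ are supported in $\{u:\xi\cdot u\ge0\}$. Every nonzero term therefore has $0<\xi\cdot y\le1$, and
$$|c_h^N|\le\sum_{y\ne0}|\hat b_N(y)|\,|\hat a_N(h-y)| .$$
Letting $N\to\infty$ and using the Cauchy–Schwarz inequality gives (9). □
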